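# A Flow-Free Proof for Max-Min Diversification with a Monotone Submodular Function under Fairness Constraints

Claude

*Autonomous unpublished manuscript*

## 1 Introduction and problem definition

Consider an editor who assembles a reading list from several publishers. The books should be useful, no two should be too much alike, and each publisher should receive an agreed number of places. These goals can be modelled by a submodular function, a minimum pairwise distance and a list of quotas. Moumoulidou [12] showed how to approximate the resulting problem, and we give a simpler proof of that result.

**Problem Definition:** Let $(\mathcal X,d)$ be a metric space on $n$ points, split into disjoint groups $\mathcal X_1,\dots,\mathcal X_m$ with integer quotas $1\le k_i\le|\mathcal X_i|$. Let $k=\sum_i k_i\ge2$. A set $S$ is *fair* if $|S\cap\mathcal X_i|=k_i$ for every $i\in[m]$, and $div(S)$ is the least distance between two of its points. Given $\lambda\ge0$ and a value oracle for a monotone nonnegative submodular function $f$, the task is

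$$\text{maximize}\quad F(S)=f(S)+\lambda\,div(S)\quad\text{over fair sets } S\subseteq\mathcal X. \tag{1}$$

Maximizing $div$ alone is the *fair Max-Min* problem, whose optimum we denote by $\delta^*$. For $I\subseteq[m]$ we write $\mathcal X_I=\bigcup_{i\in I}\mathcal X_i$ and $k_I=\sum_{i\in I}k_i$.

The main theorem of [12] is a $\frac1{2(3m-1)}$-approximation for problem (1). Its algorithm has one round for $f$ and one for $div$. The difficulty lies in the second round, where [12] uses without proof the guarantee of FAIR-FLOW, an algorithm that clusters the points and then computes a maximum flow.

We replace the clustering and the flow by a single loop, which we analyze with the pigeonhole principle. The result is a deterministic polynomial-time algorithm with factor $\frac1{2m+2}\ge\frac1{2(3m-1)}$ for every $m\ge1$ (Theorem 2). The same lemma also yields the theorem for the original algorithm, with FAIR-FLOW kept in place (Theorem 3). All the approximation guarantees that we use are proved below.

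## 2 Background and related work

**Diversity Maximization:** For one group, the farthest-first rule GMM gives a $\frac12$-approximation [14]. Moumoulidou, McGregor and Meliou [13] proved the factor $\frac1{3m-1}$ for FAIR-FLOW. Addanki et al. [1] obtained $\frac1{m+1}$ with a greedy clustering followed by the same kind of flow. Theirs is the simplest earlier argument we know that is strong enough for the bound in [12]. Adriaens and Tatti [2] improve the factor when few representatives are required. Constant factors were recently obtained by local search [3, 10] and by alternating trees [11], but their running time bounds are at least exponential in $m$ or in $k$.

**Labels and Evictions:** Taking the option with the least label, evicting its holder and raising the label is a familiar way to find a bipartite matching. It appears in auction algorithms [4], push–relabel algorithms [7] and local search allocation [9]. We borrow this rule, together with the push–relabel idea of cutting at an unused label. Our picture of the labels is Viennot's heaps of pieces [15]. Lemma 1 has the form of Haxell's alternative between an independent transversal and a small dominating set (see [8]). What we add is that the rule still works when one point evicts *all* the selected points near it. Labels increase along a chain of evictions, so the bound on the labels controls both the running time and the loss in distance. We do not know of an earlier use of this observation for diversification.

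**Submodular Maximization:** Fisher, Nemhauser and Wolsey [6] proved that the greedy algorithm is a $\frac12$-approximation under a matroid constraint. We include the standard argument for the case of quotas. Optimizing the two terms separately and keeping the better set is the approach of Dasgupta, Kumar and Ravi [5], which [12] carries over to fair sets.

## 3 Approach

We work with a conflict graph $G$ on $\mathcal X$. Let $N[x]$ consist of $x$ and its neighbors. Every point has an integer *height* $h(x)$, initially zero, and a *landing height*

$$\ell(x)=1+\max_{y\in N[x]}h(y),$$

always computed from the current heights. Think of dropping a block at $x$: it comes to rest just above the blocks it conflicts with, and covers them. The solution consists of the uncovered blocks. A group that has too few of them drops a new block where it will land lowest.

> **Algorithm 1** FAIR-STACK$(G)$
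>
> Start with $h\equiv0$ and $S=\emptyset$. While some group $a$ has $|S\cap\mathcal X_a|<k_a$:
>
> 1. Choose $x\in\mathcal X_a$ with the least $\ell(x)$. (It may already be in $S$.)
> 2. If $\ell(x)>m$, abort.
> 3. Set $h(x)\leftarrow\ell(x)$ and $S\leftarrow(S\setminus N[x])\cup\{x\}$.
>
> Return $S$.

Each completed iteration raises a height, and no height exceeds $m$, so there are at most $mn$ of them. The set $S$ is always independent in $G$ and never exceeds a quota. Hence the algorithm either returns a fair independent set or aborts.

**Lemma 1.** *Let $G$ be any graph whose vertices are split into nonempty groups $\mathcal X_1,\dots,\mathcal X_m$ with arbitrary positive integer quotas. If* FAIR-STACK *aborts, there are a set $I\subseteq[m]$ and a set $T$ of fewer than $k_I$ vertices such that every vertex of $\mathcal X_I$ is at most $m$ edges away from $T$.*

*Proof.* Let $\mu_i=\min_{x\in\mathcal X_i}\ell(x)$. Heights never decrease, so neither does $\mu_i$. This gives two facts.

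- (a) Every point of $\mathcal X_i$ has height at most $\mu_i$, because a height assigned in group $i$ equals the value of $\mu_i$ at that time.
- (b) Every point of positive height outside $S$ has a strictly higher neighbor, namely the point that last evicted it.

When group $a$ aborts we have $\mu_a>m$, so some $t\in\{1,\dots,m\}$ is missing from the list $\mu_1,\dots,\mu_m$. Put

$$I=\{i:\mu_i>t\},\qquad T=S\cap\mathcal X_I .$$

Since $a\in I$ is below its quota, $|T|<k_I$. By (a) and the choice of $t$, all points of height at least $t$ lie in $\mathcal X_I$.

Now let $x\in\mathcal X_I$. As $\ell(x)>t$, some point of $N[x]$ has height at least $t$. Move there, and then use (b) to climb until reaching $S$. The climb takes at most $m-t\le m-1$ edges. It ends at height at least $t$, and therefore in $T$. □

For a guess $\gamma>0$, we run FAIR-STACK on the graph that joins points at distance less than $\frac\gamma{2m}$. We try each pairwise distance as $\gamma$ and keep the most diverse output.

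**Theorem 1.** *This is a polynomial-time $\frac1{2m}$-approximation algorithm for the fair Max-Min problem.*

*Proof.* Suppose that the run for $\gamma$ aborts. By Lemma 1, $\mathcal X_I$ is covered by fewer than $k_I$ open balls of radius $\gamma/2$. Every fair set has two points in one of these balls, so $\delta^*<\gamma$. The guess $\gamma=\delta^*$ therefore succeeds, and its output has diversity at least $\frac{\delta^*}{2m}$. □

We turn to the two-round algorithm for problem (1). The first round builds a fair set $S_1$ by repeatedly adding an unselected point of largest marginal gain for $f$, among the groups that are below quota. The second round computes an approximate fair Max-Min solution $S_2$. The output $S$ is whichever of the two has the larger value of $F$.

**Theorem 2.** *If the second round is a $\frac1\beta$-approximation for the fair Max-Min problem, then the two-round algorithm is a $\frac1{\beta+2}$-approximation for problem (1). In particular, with* FAIR-STACK *it runs in polynomial time and has factor $\frac1{2m+2}\ge\frac1{2(3m-1)}$.*

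*Proof.* Write $f(x\mid A)=f(A\cup\{x\})-f(A)$. Let $g_1,\dots,g_k$ be the greedy choices in order, and let $A_j=\{g_1,\dots,g_j\}$. List an optimal solution $S^*$ as $o_1,\dots,o_k$, with $o_j$ in the same group as $g_j$.

We have $f(o_j\mid S_1)\le f(g_j\mid A_{j-1})$ for every $j$. If $o_j\in S_1$, the left side is zero. Otherwise $o_j$ was available at step $j$, and the inequality follows from submodularity and the greedy choice. Therefore

$$f(S^*)\le f(S_1\cup S^*)\le f(S_1)+\sum_j f(o_j\mid S_1)\le f(S_1)+\sum_j f(g_j\mid A_{j-1})\le2f(S_1).$$

Both terms of $F$ are nonnegative, so

$$F(S^*)\le2f(S_1)+\beta\lambda\,div(S_2)\le2F(S_1)+\beta F(S_2)\le(\beta+2)F(S).$$

Theorem 1 supplies $\beta=2m$, and $2m+2\le2(3m-1)$ for all $m\ge1$. □

This completes the proof of the approximation result. The rest of this section is needed only if one wishes to keep FAIR-FLOW as the second round.

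**The Original Second Round:** For a guess $\gamma$, put $r=\frac\gamma{3m-1}$. FAIR-FLOW builds a sequence $Y_i$ of $\min(k,|\mathcal X_i|)$ points in each group, always adding a point farthest from those already taken. It keeps the longest prefix $Z_i$ whose points are pairwise at least $mr$ apart. It then joins points of $Z=\bigcup_iZ_i$ at distance less than $r$. Its flow step returns a fair subset of $Z$ with at most one point per connected component, and aborts if there is none. Any output has diversity at least $r$. We use the same guesses as before.[^1]

**Theorem 3.** FAIR-FLOW *is a $\frac1{3m-1}$-approximation for the fair Max-Min problem. Hence the two-round algorithm of [12] has factor $\frac1{3m+1}\ge\frac1{2(3m-1)}$ for problem (1).*

*Proof.* The distance estimates are those of [13], while Lemma 1 replaces the construction of a flow.

A connected set of $m+1$ points would contain two points of the same $Z_i$ at distance less than $mr$, which is impossible. So each component has at most $m$ points and diameter at most $(m-1)r$. In particular, it meets each $Z_i$ at most once.

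Suppose that FAIR-FLOW aborts, and turn each component into a clique. This graph, with groups $Z_i$, has no fair independent set. By Lemma 1, there is a set $I$ such that fewer than $k_I$ components contain all the $Z_i$ with $i\in I$. For these $i$ we get $|Z_i|<k$. Thus either $Z_i=\mathcal X_i$, or the next point of $Y_i$, which is a farthest point from $Z_i$, is less than $mr$ away from it.

Every point of $\mathcal X_I$ is therefore less than $mr$ away from one of these components. In any fair set, two points are this close to the same component, so

$$\delta^*<mr+(m-1)r+mr=\gamma.$$

Hence every guess $\gamma\le\delta^*$ succeeds, which proves the first claim. Theorem 2 with $\beta=3m-1$ gives the second. □

[^1]: Binary search over the guesses suffices, since every guess up to $\delta^*$ succeeds. The paper [12] also mentions a reduction to $k^2m^2$ guesses, without listing them. For this, take the values of $\gamma$ at which $r$ or $mr$ is a distance between two points of $\bigcup_iY_i$. The run at $\delta^*$ succeeds, so some listed value is at least $\delta^*$. The least such value gives the same sets $Z_i$ and the same graph as $\delta^*$. It succeeds, as do all smaller listed values, so the guarantee is unchanged.

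## 4 Evaluation

In this section we compare the argument with the earlier ones. We report no experiments.

**What is simpler:** The proofs in [13] and [1] both construct clusters, bound their diameters, show that enough clusters remain to meet the quotas, and then invoke integral maximum flow. The proof of Theorems 1 and 2 has none of these steps. It uses one threshold graph on the original points and one array of integers. All of the combinatorial work for the diversity round is in Lemma 1.

**The role of matching:** Any proof of the theorem must contain or cite a bipartite matching algorithm. To see this, take a bipartite graph with at least two left vertices, none of them isolated. Create one point per edge, and group the points by their left endpoint, with quota one. Put two points at distance $\varepsilon$ if they share a right endpoint, and at distance $1$ otherwise. With $f=0$, $\lambda=1$ and $0<\varepsilon<\frac1{2(3m-1)}$, the algorithm must find a matching that covers the left side whenever one exists. The proofs in [13] and [1] import this step through maximum flow, in addition to their geometric arguments. Lemma 1 handles both at once: on a disjoint union of cliques, it is an algorithmic proof of Hall's theorem with quotas.

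**Price of simplicity:** If the values $\ell(x)$ are stored, an iteration of FAIR-STACK takes $O(n)$ time. With binary search over the guesses, the second round takes $O(mn^2\log n)$ time. The flow-based algorithms have better time bounds when $k$ and $m$ are small compared with $n$. For $m\ge2$, our diversity factor $\frac1{2m}$ is better than that of FAIR-FLOW but worse than the factor $\frac1{m+1}$ of [1].
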